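# THE INVERSE PROBLEM FOR GENERALIZED JACOBIANS OF PROJECTIONS ONTO CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Jacobian of the projection onto a closed convex set $K\subset\mathbf R^n$ is a compact convex set of symmetric matrices with eigenvalues in $[0,1]$. We ask which such sets occur. Outside $K$, the only restriction is a common kernel vector. At a boundary point of a set with nonempty interior, we find three restrictions. They are sufficient if $n\le3$, if the normal cone has dimension at most two, or if the normals involved are limits of extreme normals. For every $n\ge4$ they are not sufficient in general. As an application, Matsumoto's infiltrative orientation condition follows from his regular boundary condition when the multiplier of the convex constraint vanishes, and it always holds for semidefinite programs.

**Keywords:** Metric projection, generalized Jacobian, inverse problem, convex cone, strong stability

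## 1. Introduction

Matsumoto [12] carried Kojima's theory of strong stability [8] over to the program

$$\mathbf{Pro}(f,h):\qquad\text{minimize } f(x)\quad\text{subject to } x\in K,\ \ h_i(x)=0\ \ (i=1,\dots,\ell),$$

where $K\subset\mathbf R^n$ is closed and convex and the data are $C^2$. His criterion is expressed through the generalized Jacobian $\partial\rho_K(x)$ of the projection $\rho_K$ onto $K$. He shows that this set consists of symmetric matrices with eigenvalues in $[0,1]$. He then assumes two further properties, the regular boundary condition and the infiltrative orientation condition. To judge such assumptions one needs to know what $\partial\rho_K(x)$ can look like. We therefore ask: *which compact convex sets of matrices are of the form $\partial\rho_K(x)$?*

For general Lipschitz maps there is no restriction, by results of Bartl and Fabian [3] and Bartl, Fabian and Kolář [4]. For projections, necessary properties of the individual matrices appear in [2, 6, 13, 20]. Derivatives are computed for piecewise smooth sets in [17], and the whole generalized Jacobian is known for semidefinite and symmetric cones [9, 11]. Recent stability theory also relies on projections onto arbitrary convex sets [10]. We know of no earlier realization theorem for projections.

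Section 2 collects the tools. In section 3,

- we prove three necessary conditions at boundary points of sets with nonempty interior. One says that a group of fractional linear maps carries the extreme points of $\partial\rho_K(x)$ into $\partial\rho_K(x)$.

In section 4,

- we solve the problem completely for $x\notin K$;
- we prove that the three conditions are sufficient if $n\le3$, if the normal cone has dimension at most two, or if the normals involved are limits of extreme normals;
- we show that they can be insufficient when $n\ge4$ and the normal cone has dimension three.

In section 5,

- we prove a Sylvester criterion for pointed cones with nonempty interior, and apply it to Matsumoto's two conditions.

## 2. Preliminaries

Throughout, $n\ge2$ and $d=n-1$. We use the following notation.

- $x^+=\rho_K(x)$ and $x^-=x-x^+$.
- $\sigma(x)$ is the normal cone of $K$ at $x$, and $\delta_K$ is the indicator function of $K$.
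- $[A,B]$ is the set of symmetric matrices $C$ with $A\preceq C\preceq B$.
- $P_W$ is the orthogonal projector onto a subspace $W$.
- $\operatorname{ex}$, $\operatorname{ri}$ and $\operatorname{bd}$ denote extreme points, relative interior and boundary in $\mathbf R^n$.
- $\tau_t(C)=C\,(C+t(I-C))^{-1}$ for $C\in[0,I]$ and $t>0$.

The generalized Jacobian $\partial F(x)$ of a Lipschitz map is the convex hull of the limits of Jacobians $DF(z)$ as $z\to x$ [5]. It is compact and upper semicontinuous in $x$, and its extreme points are such limits. An orthogonal projector is extreme in $[0,I]$, hence in every convex subset containing it.

**Fact 2.1** (cf. [19]) *If $F$ is Lipschitz and differentiable at $z$, then $DF(z)$ is the limit of the averages of $DF$ over balls centered at $z$ with radii tending to $0$. Hence any null set may be ignored in the definition of $\partial F$. The average over a fixed ball is continuous under uniform convergence of $F$.*

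This follows by writing the average as a boundary integral.

A *form* is a function that is a nonnegative quadratic form on a subspace and $+\infty$ elsewhere. We identify finite quadratic forms with symmetric matrices. For a form $\kappa$, define the symmetric matrix $R(\kappa)$ by

$$\langle R(\kappa)h,h\rangle=\sup_w\{2\langle h,w\rangle-|w|^2-\kappa(w)\}.\tag{2.1}$$

Thus $R(\kappa)=(I+\kappa)^{-1}$, with infinite eigenvalues allowed. The map $R$ is a bijection from forms onto $[0,I]$, and $R(t\kappa)=\tau_t(R(\kappa))$.

Call $\kappa$ and $\kappa'$ *$\delta$-close* if each of $|\cdot|^2+\kappa$ and $|\cdot|^2+\kappa'$ is at most $1+\delta$ times the other. By (2.1), this implies $\|R(\kappa)-R(\kappa')\|\le\delta$.

**Definition 2.2** A *jet* of a convex function $\varphi$ is a triple $(y,g,q)$ such that $g\in\partial\varphi(y)$ and the functions

$$\xi\mapsto 2s^{-2}\big(\varphi(y+s\xi)-\varphi(y)-s\langle g,\xi\rangle\big)$$

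epi-converge to the form $q$ as $s\downarrow0$.

**Fact 2.3** ([16, Theorems 12.35, 13.2 and 13.51]; see also [14])

*(i) $\rho_K$ is differentiable at $z$ if and only if $\delta_K$ has a jet $(z^+,z^-,\kappa)$. In that case $D\rho_K(z)=R(\kappa)$.*

*(ii) A finite convex function $\varphi$ is twice differentiable at almost every $y_0$. This means that, for a polynomial $\pi$ of degree at most two, $\varphi(y)-\pi(y)=o(|y-y_0|^2)$ and $g-\nabla\pi(y)=o(|y-y_0|)$ uniformly for $g\in\partial\varphi(y)$.*

Part (i) is Attouch's theorem applied to the difference quotients of $\rho_K$, which are the proximal maps of one half of the second-order quotients of $\delta_K$.

For $g\in\mathbf R^d$ and a form $q$ on $\mathbf R^d$, put $J(g,q)=R(\hat q)$. Here $\hat q(\xi,t)=q(\xi)$ if $t=\langle g,\xi\rangle$, and $\hat q=+\infty$ otherwise.

**Lemma 2.4** *(i) Let $K=\operatorname{epi}\varphi$ with $\varphi:\mathbf R^d\to\mathbf R$ convex. Let $z=(y,\varphi(y))+\lambda(g,-1)$ with $g\in\partial\varphi(y)$ and $\lambda>0$. Then $\rho_K$ is differentiable at $z$ if and only if $\varphi$ has a jet $(y,g,q)$, and in that case $D\rho_K(z)=J(g,\lambda q)$.*

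*(ii) If $q,q'$ are $\delta$-close and $|g-g'|\le\delta\le1$, then $\|J(g,q)-J(g',q')\|=O(\delta)$, uniformly in the forms and for bounded $g$.*

*(iii) Let $L\subset\mathbf R^d$ be a subspace, identified with $L\times\{0\}$. Suppose $g\perp L$ and $q=0$ on $L$. Put $B_g(\xi)=|P_{L^\perp}\xi|^2+\langle g,\xi\rangle^2$. Then for $s\ge0$,*

$$J(g,q+sB_g)=\frac1{1+s}\,J\Big(g,\frac q{1+s}\Big)+\frac s{1+s}\,P_L .$$

*Proof.* (i) The quotient of $\delta_K$ at $(\xi,t)$ equals $2\lambda(t-\langle g,\xi\rangle)/s$ if $st\ge\varphi(y+s\xi)-\varphi(y)$, and $+\infty$ otherwise. Its lower and upper epi-limits are therefore $+\infty$ off the hyperplane $t=\langle g,\xi\rangle$. On that hyperplane they are $\lambda$ times the corresponding epi-limits for $\varphi$. Apply Fact 2.3.

(ii) With $A_g\xi=(\xi,\langle g,\xi\rangle)$, formula (2.1) gives $J(g,q)=A_g\,R(q+\langle g,\cdot\rangle^2)\,A_g^T$. The forms $q+\langle g,\cdot\rangle^2$ and $q'+\langle g',\cdot\rangle^2$ are $O(\delta)$-close.

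(iii) The number $B_g(\xi)$ is the squared distance from $A_g\xi$ to $L$. Both sides are the identity on $L$, and on its orthogonal complement both equal $((1+s)I+\hat q)^{-1}$. □

## 3. Restrictions on the Generalized Jacobian at Points of $K$

**Lemma 3.1** *Let $x\in K$, let $T$ be the tangent cone at $x$, and let $N=\sigma(x)$ be its polar.*

*(i) $\partial\rho_T(0)\subset\partial\rho_K(x)$.*

*(ii) $\partial\rho_T(0)$ contains $P_{G^\perp}$ for every face $G$ of $N$, and $P_{\operatorname{span}F}$ for every face $F$ of $T$.*

*(iii) $\tau_t(C)\in\partial\rho_K(x)$ for all $C\in\operatorname{ex}\partial\rho_K(x)$ and $t>0$.*

*Proof.* (i) The maps $w\mapsto(\rho_K(x+sw)-x)/s$ converge locally uniformly to $\rho_T$ as $s\downarrow0$ [20]. By Fact 2.1, every average of $D\rho_T$ over a ball lies in $\partial\rho_K(x)$. Hence so does every Jacobian of $\rho_T$.

(ii) We prove the first assertion for all cones, by induction on $\dim N$. On the open set $N^\perp+\operatorname{ri}N$ we have $\rho_T=P_{N^\perp}$, which settles $G=N$.

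A proper face $G$ lies in a proper exposed face $N\cap w^\perp$ with $w\in T$. This exposed face is the normal cone of $T$ at $w$. Induction and (i) give $P_{G^\perp}\in\partial\rho_T(w)$. Homogeneity and upper semicontinuity give $\partial\rho_T(w)\subset\partial\rho_T(0)$.

The second assertion follows by exchanging $T$ and $N$, since $\rho_T=I-\rho_N$.

(iii) Write $C=\lim D\rho_K(z_k)$ with $z_k\to x$. Multiplying a normal by $t$ multiplies the second-order quotients of $\delta_K$ by $t$. So the Jacobian at $z_k^++tz_k^-$ exists and equals $\tau_t(D\rho_K(z_k))$. These points also tend to $x$. □

The formula used in (iii) is the classical law for the curvatures of parallel surfaces; compare [14].

For $x\in K$ we may work in the affine hull of $K$, because $\rho_K$ factors through the projection onto it. Interior points give $\{I\}$. It remains to consider boundary points of sets with nonempty interior.

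**Definition 3.2** Let $T\ne\mathbf R^n$ be a closed convex cone with nonempty interior and polar $N$. Let $\mathcal C\subset[0,I]$ be compact and convex, and put

$$U=\{u\in\operatorname{bd}N:\ |u|=1,\ I-uu^T\in\mathcal C\}.$$

The pair $(T,\mathcal C)$ is *realizable* if some closed convex set $K\ni0$ has tangent cone $T$ at $0$ and $\partial\rho_K(0)=\mathcal C$. It is *admissible* if the following hold.

- **(A1)** $\partial\rho_T(0)\subset\mathcal C$.
- **(A2)** $\tau_t(C)\in\mathcal C$ for all $C\in\operatorname{ex}\mathcal C$ and $t>0$.
- **(A3)** Every $C\in\operatorname{ex}\mathcal C$ other than $I$ annihilates some $u\in U$.

**Theorem 3.3** *Every realizable pair is admissible.*

*Proof.* Only (A3) remains. Write $C=\lim D\rho_K(z_k)$ with $z_k\to0$. Since $C\ne I$ and $\operatorname{bd}K$ is null, we may take $z_k\notin K$.

The projection is constant on $z_k^++\sigma(z_k^+)$. Hence $D\rho_K(z_k)$ annihilates the face of $\sigma(z_k^+)$ that has $z_k^-$ in its relative interior. This normal cone is pointed, so the face contains a unit vector $u_k$ on an extreme ray of $\sigma(z_k^+)$. By Lemma 3.1, $I-u_ku_k^T\in\partial\rho_K(z_k^+)$. Along a subsequence $u_k\to u\in N$, with $Cu=0$ and $I-uu^T\in\mathcal C$.

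If $z_k^+=0$ infinitely often, the corresponding $u_k$ lie in $\operatorname{bd}N$, and so does $u$. Otherwise let $w\in T$ be a cluster point of $z_k^+/|z_k^+|$. From $\langle u_k,z_k^+\rangle\ge0$ we get $\langle u,w\rangle\ge0$, so again $u\in\operatorname{bd}N$. □

**Remark 3.4** If $x\in K$ and $\partial\rho_K(x)$ is a polytope, then all its vertices are orthogonal projectors. Indeed, a smooth curve in a polytope has velocity zero when it passes through a vertex, and the velocity of $\tau_t(C)$ at $t=1$ is $C^2-C$.

## 4. Realization Theorems

We change Hessians gradually across nested annuli by the standard logarithmic cutoff. Nested annuli are also used for general Lipschitz maps in [3, 4].

**Lemma 4.1** *Let $M$ be a symmetric matrix, $y_0\in\mathbf R^d$ and $\delta>0$. There is a smooth function $\omega$, supported in an arbitrarily small ball about $y_0$, such that*

- *$\omega(y)=\frac12\langle M(y-y_0),y-y_0\rangle$ near $y_0$;*
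- *$|\nabla\omega|\le\delta$ and $\|D^2\omega-\theta M\|\le\delta$ everywhere, for a function $\theta$ with values in $[0,1]$.*

*Proof.* Let $y_0=0$. Fix a smooth $\beta:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\theta(y)=\beta(\varepsilon\log(r/|y|))$ and $\omega=\frac12\theta\langle My,y\rangle$. Then $|y||\nabla\theta|+|y|^2\|D^2\theta\|=O(\varepsilon)$. Take $\varepsilon$ and $r$ small. □

We call $\omega$ an *$M$-bump with error $\delta$*.

**Theorem 4.2** *Let $v\ne0$, and let $\mathcal C$ be a nonempty compact convex set of matrices. The following are equivalent.*

*(i) $\mathcal C=\partial\rho_K(x)$ for some closed convex $K$ and some $x$ with $x^-=v$.*

*(ii) $\mathcal C\subset[0,I]$, and $Cv=0$ for all $C\in\mathcal C$.*

*The set $K$ can be chosen with $C^1$ boundary.*

*Proof.* For $z\notin K$ the projection is constant along the normal ray through $z$, so $D\rho_K(z)z^-=0$. This gives (i)⇒(ii).

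Conversely, after a similarity we may take $x=v=(0,-1)$ and regard $\mathcal C$ as a set of $d\times d$ matrices. Choose a continuous path $D(s)\in\mathcal C$, $s\ge0$, whose cluster set at infinity is $\mathcal C$. Define positive definite matrices $Q(s)$ by

$$(I+Q(s))^{-1}=(1-e^{-s})D(s)+\tfrac12e^{-s}I .$$

Choose $s_k\uparrow\infty$ so that the oscillation of $Q$ on $[s_k,s_{k+1}]$ tends to zero, and put $Q_k=Q(s_k)$. The cluster set of $(I+Q_k)^{-1}$ is $\mathcal C$.

Let $\varphi=\frac12\langle Q_0y,y\rangle+\sum_{k\ge0}\omega_k$, where $\omega_k$ is a $(Q_{k+1}-Q_k)$-bump at $0$. Take its error below $2^{-k}$ and below the least eigenvalues of $Q_k$ and $Q_{k+1}$. Take its support inside an open ball on which all earlier bumps are quadratic, with radii tending to zero.

Then $\varphi$ is $C^1$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Off the origin it is smooth with positive definite Hessian, so it is convex. On the $k$-th annulus the Hessian is $Q_k+o(1)$.

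Put $K=\operatorname{epi}\varphi$ and ignore the null set of points projecting to $0$. The Jacobians at points tending to $x$ are $J(\nabla\varphi(y),\lambda D^2\varphi(y))$ with $y\to0$ and $\lambda\to1$. By Lemma 2.4(ii), their cluster set is $\mathcal C$. □

At a boundary point we must control $J(g,\lambda q)$ for all small $\lambda$ at once, and the tangent cone need not be $C^2$ on any open part of its boundary. The next lemma deals with both difficulties.

Fix an admissible pair and put $L=N^\perp$. By (A1) and Lemma 3.1, $I$ and $P_L$ belong to $\mathcal C$. Choose orthonormal coordinates with $(0,1)\in\operatorname{int}T$ and $L\subset\mathbf R^d\times\{0\}$. Then $T=\operatorname{epi}p$, where $p$ is finite, sublinear and constant along $L$. Each unit vector $u\in N$ is a positive multiple of $(g(u),-1)$, with $g(u)\in\partial p(0)$.

Fix a sequence $C_k$ in $\operatorname{ex}\mathcal C\setminus\{I\}$ that has every point of this set as a cluster point. By (A3), choose $u_k\in U$ with $C_ku_k=0$.

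**Lemma 4.3** *Suppose that a convex function $\varphi:\mathbf R^d\to\mathbf R$, with $\varphi=p+O(|y|^2)$ near $0$, has the following properties.*

*(i) $\partial\rho_{\operatorname{epi}\varphi}(0)\subset\mathcal C$.*

*(ii) There are distinct nonzero points $y_k\to0$ such that $\varphi_0=\varphi-|y|^2$ is convex and constant along $L$ near $y_k$, is twice differentiable at $y_k$, and satisfies $\nabla\varphi_0(y_k)-g(u_k)\to0$.*

*Then $(T,\mathcal C)$ is realizable.*

*Proof.* **Step 1: the target forms.** Let $\alpha=1/(k+1)$ and $C_k'=(1-\alpha)C_k+\alpha(I-u_ku_k^T)$. This matrix is positive definite on $u_k^\perp$, so $C_k'=J(g(u_k),Z_k)$ for a finite form $Z_k$.

The scalar map $c\mapsto\tau_t(\alpha+(1-\alpha)c)$ is an increasing fractional linear bijection from $[0,1]$ onto $[\gamma,1]$, where $\gamma=\tau_t(\alpha)$. It therefore equals $\gamma+(1-\gamma)\tau_{t'}(c)$ for some $t'>0$. So $\tau_t(C_k')$ is a convex combination of $I-u_ku_k^T$ and $\tau_{t'}(C_k)$. By (A2),

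$$J(g(u_k),sZ_k)\in\mathcal C\qquad(s\ge0).\tag{4.1}$$

**Step 2: modification near $y_k$.** Let $\pi$ be the second-order Taylor polynomial of $\varphi_0$ at $y_k$, with gradient $g_k$ and Hessian $Q$ there. Put $B=B_{g_k}$ and $\delta=1/k$. Since $Q$ vanishes on $L$, we can choose $S>0$ with $Q\preceq\delta SB$.

Take disjoint closed balls about the points $y_k$, avoiding $0$ and of radii at most $|y_k|^2$. Make the $k$-th ball so small that on a neighborhood of it $\varphi_0$ is convex, is constant along $L$, and has all subgradients within $\delta$ of $g_k$. Inside it, perform four operations. Each is supported in a neighborhood of $y_k$ on which the preceding cutoff functions are constant. All bumps have error $\delta$.

1. Add an $SB$-bump.
2. Replace the summand $\varphi_0$ by $\pi+a(\varphi_0-\pi)$, where $a(y)=a_1((y-y_k)/\eta)$. Here $a_1$ is a fixed smooth function with values in $[0,1]$. It equals $0$ near the origin and $1$ outside the unit ball, and it vanishes to infinite order at its zeros.
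3. Add a $-(Q+SB)$-bump.
4. Add a $kZ_k$-bump.

Consider operation 2 at a point with $a(y)>0$. Subtract a supporting affine function from $\varphi_0$ and expand the second-order quotient. This shows that the jets of the new summand correspond to the jets $(y,g,q)$ of $\varphi_0$, with second-order term

$$aq(\xi)+(1-a)Q(\xi)+2\langle\nabla a,\xi\rangle\langle g-\nabla\pi,\xi\rangle+(\varphi_0-\pi)\langle D^2a\,\xi,\xi\rangle.\tag{4.2}$$

Where $a(y)=0$ the second-order term is $Q$, because $a$ is flat there. By Fact 2.3(ii), for small $\eta$ the last two terms of (4.2) are together at most $\delta|\xi|^2$ in absolute value, and operation 2 changes the function by a $\delta$-Lipschitz term.

Formula (4.2) also holds for distributional Hessians. The summand $|y|^2$ therefore absorbs all errors, and each operation preserves convexity.

Carry this out for every $k$, and let $\tilde\varphi$ be the resulting convex function. The change in the $k$-th ball is $O(1/k)$-Lipschitz, so $\tilde\varphi-\varphi=o(|y|^2)$. Hence $K=\operatorname{epi}\tilde\varphi$ has tangent cone $T$ at $0$. At $0$ and outside the balls, $\tilde\varphi$ and $\varphi$ have the same jets.

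**Step 3: $\partial\rho_K(0)\subset\mathcal C$.** By (i), we need only consider $J(\tilde g,\lambda\tilde q)$ for a jet $(y,\tilde g,\tilde q)$ of $\tilde\varphi$ in the $k$-th ball, as $k\to\infty$ and $\lambda\downarrow0$. We have $\tilde g-g_k\to0$.

In the region of operation 4, $\tilde q$ differs from some $sZ_k$ by at most $3|\xi|^2$. Lemma 2.4(ii) and (4.1) then place $J(\tilde g,\lambda\tilde q)$ within $o(1)$ of $\mathcal C$.

In the rest of the ball, every multiple $cQ$ occurring in $\tilde q$ is accompanied by at least $cSB$. Since $Q\preceq\delta SB$, the form $\lambda\tilde q$ is $o(1)$-close to

$$\lambda(aq+sB_g)\qquad\text{for some }0\le a\le1,\ s\ge0 .$$

Here $(y,g,q)$ is a jet of $\varphi_0$ if $a>0$. If $a=0$, we take $g=g_k$ and $q=0$. By Lemma 2.4(ii) and (iii), $J(\tilde g,\lambda\tilde q)$ is within $o(1)$ of a convex combination of $P_L$ and $J(g,\lambda'q)$, where $\lambda'=\lambda a/(1+\lambda s)\le\lambda$.

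If $a=0$, then $J(g,\lambda'q)=I-u_ku_k^T+o(1)$. If $a>0$, it differs by $o(1)$ from $J(g+2y,\lambda'(q+2|\cdot|^2))$. This is a Jacobian of $\rho_{\operatorname{epi}\varphi}$ at a point tending to $0$, so by (i) its distance from $\mathcal C$ tends to zero. As $P_L\in\mathcal C$, the inclusion follows.

**Step 4: $\mathcal C\subset\partial\rho_K(0)$.** The function $\tilde\varphi$ has the jet $(y_k,\ g_k+2y_k,\ kZ_k+2|\cdot|^2)$. With $\lambda=1/k$ it gives the Jacobian $C_k+o(1)$ at a point tending to $0$. Interior points give $I$. Thus $\partial\rho_K(0)$ contains every extreme point of $\mathcal C$. □

**Theorem 4.4** *Let $T$, $N$, $\mathcal C$ and $U$ be as in Definition 3.2. Assume one of the following.*

*(a) Every $u\in U$ is a limit of unit vectors on extreme rays of $N$.*

*(b) $\dim N\le2$.*

*(c) $n\le3$.*

*Then $(T,\mathcal C)$ is realizable if and only if it is admissible.*

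*Proof.* Let the pair be admissible. We construct $\varphi$ and $y_k$ as in Lemma 4.3. We choose the $y_k$ successively, with disjoint balls $V_k$ about them that avoid $0$ and converge to $0$.

**Extreme normals.** Suppose that $u_k$ is a limit of unit vectors on extreme rays of $N$. Every extreme point of $\partial p(0)$ is a limit of gradients of $p$, and the gradient is continuous on its domain [15, Theorems 25.5 and 25.6]. So there is a point $y_k\ne0$ of twice differentiability with $|\nabla p(y_k)-g(u_k)|<1/k$. By homogeneity it can be taken as near $0$ as we wish.

**Other normals.** These occur only in cases (b) and (c). Then $g(u_k)$ lies in the relative interior of a one-dimensional face $[g^-,g^+]$ of $\partial p(0)$. There are two possibilities.

- *Wedge case:* $\partial p(0)=[g^-,g^+]$ and $d\ge2$.
- *Vertex case:* $d=2$ and $\partial p(0)$ is two-dimensional.

Write $y=(y^1,y')$, where $y^1$ is the coordinate along $g^+-g^-$. The set on which $\partial p(y)=[g^-,g^+]$ is the hyperplane $L=\{y^1=0\}$ in the wedge case, and an open half-line of $\{y^1=0\}$ in the vertex case. Choose $y_k\ne0$ in this set. We bevel the corresponding edge of $T$ by the function

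$$b_k(y)=\langle g(u_k),y\rangle+\chi_k(y').$$

Here $\chi_k\ge0$ is smooth, is supported near $y_k$, and equals a positive constant on a smaller neighborhood of $y_k$.

For some $c_k>0$ we have $p(y)-\langle g(u_k),y\rangle\ge c_k|y^1|$. Take the support and the $C^2$ norm of $\chi_k$ so small that $\{b_k>p\}$ is relatively compact in the interior of $V_k$, and

$$\|\chi_k\|_{C^2}\le k^{-1}\min\{1,c_k,|y_k|^2\}.$$

By monotonicity and upper semicontinuity of $\partial p$, we may also take $V_k$ so small that on $V_k\cap\{\pm y^1>0\}$ all subgradients of $p$ lie within $c_k/k$ of $g^\pm$.

Put $\varphi=|y|^2+\max\{p,\sup_kb_k\}$, the supremum being over the indices with a bevel. This is a supremum of convex functions, and $\varphi=p+|y|^2+o(|y|^2)$. On a bevel, $\varphi_0$ is affine near $y_k$ with gradient $g(u_k)$. So Lemma 4.3(ii) holds.

**Verification of Lemma 4.3(i).** Let $K=\operatorname{epi}\varphi$, $K_0=\operatorname{epi}(p+|y|^2)$ and $K_k=\operatorname{epi}(b_k+|y|^2)$. By Lemma 2.4, $\partial\rho_{K_0}(0)=\partial\rho_T(0)\subset\mathcal C$. It remains to consider points $z\to0$ outside $K$ whose projections lie over a point $y\in V_k$, for an index with a bevel. There $z^-=v_0+v_1$, with $v_0$ normal to $K_0$ and $v_1$ normal to $K_k$.

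If $z^-$ is normal to one of these two sets, then $\rho_K(z)$ equals the projection of $z$ onto that set. Lipschitz maps have equal Jacobians almost everywhere on the set where they agree. Outside a null set, $D\rho_K(z)$ is therefore within $o(1)$ of $\partial\rho_T(0)$ or of $I-u_ku_k^T$.

Otherwise $v_0,v_1\ne0$ and $p(y)=b_k(y)$. Moreover $y^1\ne0$: if $y^1=0$, then $\chi_k$ and its gradient vanish at $y'$, so $v_1$ is normal to $K_0$. The matrix $C=D\rho_K(z)$ annihilates $v_0$ and $v_1$. By our choices, their span is within $o(1)$ of the span of the face $G$ of $N$ generated by $(g^\pm,-1)$.

In the vertex case $G^\perp$ is a line, so $C$ is within $o(1)$ of the segment from $0$ to $P_{G^\perp}$. This segment lies in $\partial\rho_T(0)$ by Lemma 3.1(ii).

In the wedge case $G^\perp=L$. Near $y$, the set $\{p=b_k\}$ is a graph $y^1=c'\chi_k(y')$ with $|c'|\le1/c_k$. So $K$ contains a smooth $(n-2)$-dimensional manifold through $z^+$, with uniformly bounded curvature and tangent space within $o(1)$ of $L$. Testing the second-order quotient along curves in this manifold gives $\kappa(w)=O(|z^-|)$ for its unit tangent vectors $w$, where $C=R(\kappa)$. By (2.1), $\langle Cw,w\rangle\ge1-o(1)$. Hence $C=P_L+o(1)$.

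Thus $\partial\rho_K(0)\subset\mathcal C$, and Lemma 4.3 applies. The converse is Theorem 3.3. □

Taking for $T$ a half-space gives the following description.

**Corollary 4.5** *The generalized Jacobians of projections at boundary points with a unique unit normal $u$ are exactly the sets $\operatorname{conv}(\{I\}\cup\mathcal B)$, where $\mathcal B$ is compact, is invariant under all $\tau_t$, and satisfies $I-uu^T\in\mathcal B\subset[0,I-uu^T]$.*

*Proof.* Here $\partial\rho_T(0)$ is the segment from $I-uu^T$ to $I$, and every such set is admissible. Conversely, for an admissible $\mathcal C$, let $\mathcal B$ be the closure of the union of the orbits of its extreme points other than $I$. □

The dimension bounds in (b) and (c) cannot be raised.

**Proposition 4.6** *For every $n\ge4$ there is an admissible pair with $\dim N=3$ that is not realizable.*

*Proof.* Put

$$T=\mathbf R^3_+\times\mathbf R^{n-3},\qquad u=-\tfrac1{\sqrt3}(e_1+e_2+e_3),\qquad\mathcal C=\operatorname{conv}\big(\partial\rho_T(0)\cup\{I-uu^T\}\big).$$

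The extreme points of $\mathcal C$ are $I-uu^T$ and eight diagonal projectors, so these are the only projectors in $\mathcal C$. Since $\operatorname{bd}N=N$, the pair is admissible, with $U=\{-e_1,-e_2,-e_3,u\}$.

Suppose that $K$ realizes it, and write $K$ near $0$ as the epigraph of a finite convex function $\varphi$. The slope $g(u)$ is relatively interior to the triangle with vertices $g(-e_i)$. Take $\varepsilon>0$ smaller than half its distance from the edges.

By Lemma 3.1 and upper semicontinuity, on a sufficiently small ball $V$ about $0$ every extreme point of $\partial\varphi(y)$ is within distance less than $\varepsilon$ of one of these four slopes. By the proof of Theorem 3.3 and [15, Theorem 25.6], each of the four is a limit of gradients at points tending to $0$.

The set where $\dim\partial\varphi(y)\ge2$ has $\sigma$-finite $(d-2)$-dimensional Hausdorff measure [1]. Its complement $Y$ in $V$ is therefore connected: two points of $Y$ are joined in $Y$ by the two segments through almost any third point of $V$.

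For $y\in Y$, the set $\partial\varphi(y)$ is a point or a segment. Suppose that no such segment has one end near $g(u)$ and the other near a vertex. Then each $\partial\varphi(y)$ lies in the open $\varepsilon$-neighborhood either of $g(u)$ or of the edges of the triangle. By upper semicontinuity, this splits $Y$ into two nonempty relatively open sets, which is impossible.

So such a segment occurs. At the corresponding point of $K$ the normal cone is two-dimensional, and by Lemma 3.1 the projector onto its orthogonal complement belongs to the generalized Jacobian there. Shrinking $\varepsilon$ and $V$, we find $P_{\{u,e_i\}^\perp}\in\mathcal C$ for some $i$. This is not one of the nine projectors. □

## 5. The Regular Boundary and Infiltrative Orientation Conditions

Following [12], a stationary point $(\bar x,\bar\lambda)$ of $\mathbf{Pro}(f,h)$ is a zero of

$$\psi(x,\lambda)=\big(\nabla f(x^+)+Dh(x^+)^T\lambda+x^-,\ h(x^+)\big).$$

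The vector $\bar x^-$ is the multiplier of the constraint $x\in K$. Let $H$ be the Hessian of $f+\langle\bar\lambda,h\rangle$ at $\bar x^+$, and let $E=Dh(\bar x^+)$. By [12, Remark 4.3], $\partial\psi(\bar x,\bar\lambda)$ consists of the matrices

$$A(C)=I+\Sigma\begin{pmatrix}C&0\\0&I\end{pmatrix},\qquad\Sigma=\begin{pmatrix}H-I&E^T\\E&-I\end{pmatrix},\qquad C\in\partial\rho_K(\bar x).$$

The next two conditions are Conditions 3.12 and 4.8 of [12].

**Condition 5.1** (regular boundary) $\ker C\subset\operatorname{span}\sigma(\bar x^+)$ for all $C\in\partial\rho_K(\bar x)$.

**Condition 5.2** (infiltrative orientation) If the determinant has one nonzero sign on $\operatorname{ex}\partial\psi(\bar x,\bar\lambda)$, then it has that sign on all of $\partial\psi(\bar x,\bar\lambda)$.

We write $M|W$ for the compression of $M$ to a subspace $W$, with determinant $1$ if $W=\{0\}$.

**Lemma 5.3** *Let $T$ be a pointed closed convex cone with nonempty interior and polar $N$, and let $M$ be symmetric. Suppose that $\det(M|\operatorname{span}F)>0$ for all faces $F$ of $T$, and $\det(M|G^\perp)>0$ for all faces $G$ of $N$. Then $M$ is positive definite.*

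*Proof.* We first show that $\langle Mw,w\rangle>0$ on $T\setminus\{0\}$. Otherwise take a face $F$ of least dimension containing some $w\ne0$ with $\langle Mw,w\rangle\le0$. Then $w\in\operatorname{ri}F$.

The compression to $\operatorname{span}F$ has positive determinant and is not positive definite, so it is negative definite on some plane. Choose $w'\ne0$ in that plane with $\langle Mw,w'\rangle=0$. Then $w$ and $w'$ span a plane on which the quadratic form is nonpositive. As $F$ is pointed, this plane contains a nonzero point of a proper face of $F$, contradicting minimality.

Jacobi's identity gives $\det(M|G^\perp)=\det M\cdot\det(M^{-1}|\operatorname{span}G)$. The same argument therefore shows that $\langle M^{-1}v,v\rangle>0$ on $N\setminus\{0\}$.

The last step is due to Han and Mangasarian [7]. Given $w\ne0$, let $x$ minimize $\langle M(x-w),x-w\rangle$ over $T$, where this function is coercive. Then $v=M(w-x)\in N$ and $\langle v,x\rangle=0$. Hence

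$$\langle Mw,w\rangle=\langle Mx,x\rangle+\langle M^{-1}v,v\rangle>0.\qquad\square$$

**Theorem 5.4** *Condition 5.2 holds at a stationary point $(\bar x,\bar\lambda)$ in each of the following cases.*

*(1) $K$ is any closed convex set, $\bar x^-=0$, and Condition 5.1 holds.*

*(2) $K$ is the cone of positive semidefinite matrices.*

*Proof.* We claim that in both cases there are a subspace $W$, a pointed closed convex cone $T'$ with nonempty interior in $W$, and a symmetric matrix $\bar C$ such that

$$\partial\rho_K(\bar x)=\bar C+\mathcal D,\qquad\partial\rho_{T'}(0)\subset\mathcal D\subset[0,P_W].\tag{5.1}$$

In case (2) this is the known formula [18, Proposition 2.2]; see also [11]. There $W$ is the space of symmetric matrices supported on $\ker\bar x$, the cone $T'$ is its semidefinite cone, and $\mathcal D=\partial\rho_{T'}(0)$.

In case (1), let $T$ be the tangent cone at $\bar x$ and $L=\sigma(\bar x)^\perp$. Let $C$ be an extreme point of $\partial\rho_K(\bar x)$. Letting $t\to\infty$ in Lemma 3.1(iii) gives $P_{\ker(I-C)}\in\partial\rho_K(\bar x)$. Condition 5.1 then gives $L\subset\ker(I-C)$. The range of $C$ lies in $\operatorname{span}T$. By Lemma 3.1(i), (5.1) holds with $\bar C=P_L$, $W=L^\perp\cap\operatorname{span}T$ and $T'=T\cap W$.

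Regard $\mathcal D$ as a set of operators on $W$, and let $\iota:W\to\mathbf R^{n+\ell}$ be the inclusion. Then

$$A(\bar C+D)=A_0+A_1D\iota^T,\qquad A_0=A(\bar C),\quad A_1=\Sigma\iota .$$

Every projector $P\in\mathcal D$ gives an extreme point of $\partial\psi(\bar x,\bar\lambda)$, even if $A_1$ is not injective. Indeed, suppose $A_1P=\frac12A_1(D_1+D_2)$ with $D_i\in\mathcal D$. For $w$ in the range of $A_1^T$ we have $Pw=\frac12(D_1w+D_2w)$ and

$$|D_iw-\tfrac12w|\le\tfrac12|w|=|Pw-\tfrac12w|.$$

Strict convexity of the ball gives $D_iw=Pw$. Hence $A_1D_i=A_1P$.

Now assume that the determinant has one nonzero sign on the extreme points. Since $0\in\mathcal D$, the matrix $A_0$ is invertible. The form of $A_0$ gives $A_0\Sigma=\Sigma A_0^T$, so $X=\iota^TA_0^{-1}\Sigma\iota$ is symmetric. With $M=I+X$,

$$\frac{\det A(\bar C+D)}{\det A_0}=\det(I+XD)=\det\big(I-D+D^{1/2}MD^{1/2}\big).\tag{5.2}$$

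For a projector $D\in\mathcal D$, this number is positive and equals $\det(M|\operatorname{range}D)$. Lemmas 3.1(ii) and 5.3 show that $M$ is positive definite. So (5.2) is positive for every $D\in[0,I]$. □

Thus the orientation hypothesis in [12, Theorem 4.9(3)] is automatic in these two cases. Part (2) disagrees with the statement, made before Condition 4.8 of [12], that the condition fails for semidefinite programs. That statement refers to a remark in an earlier paper, which we have not consulted. Our theorem concerns the condition as formulated in [12].

**Remark 5.5** Neither hypothesis in (1) can be dropped. Let $n=3$, $\ell=0$ and $P=\operatorname{diag}(1,1,0)$, and write points as $(y,t)$.

(a) Theorem 4.2 gives a set $K$ for which $\bar x=(0,-1)$ has $\bar x^+=0$ and $\partial\rho_K(\bar x)=\{cP:\frac14\le c\le\frac34\}$. Condition 5.1 holds. For $f=t-\frac12|y|^2$ the point is stationary and $\det A(cP)=(1-2c)^2$. So Condition 5.2 fails.

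(b) Corollary 4.5 gives a set $K\ni0$ with $\partial\rho_K(0)=\operatorname{conv}\{I,P,0\}$. For $f=\frac12(t^2-|y|^2)$ the point $\bar x=0$ is stationary, and $\partial\psi(0)$ is the segment from $I$ to $\operatorname{diag}(-1,-1,1)$. Again Condition 5.2 fails.

## 6. Conclusions

We determined the possible generalized Jacobians of projections at all exterior points, and at all points in dimensions two and three. In higher dimensions we determined them at boundary points of sets with nonempty interior when the normal cone has dimension at most two, and also under assumption (a) of Theorem 4.4. The remaining boundary cases are not settled here. Proposition 4.6 shows that they require a further condition, beyond (A1)–(A3).
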